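# A Short Proof of the Optimal Time and Minimum Space-Time Product for Reversing a Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper deals with straight-line programs that print a sequence $u_0,\ldots,u_p$, $u_i=f(u_{i-1})$, backwards, using $r$ working registers and paying one unit of time for each application of $f$. Grimm, Pottier and Rostaing-Schmidt determined the least time of such a program and showed that $p(\ln p)^2/(\ln 4)^2$ is a sharp asymptotic lower bound on the space-time product. We give a short, self-contained proof of these results, including the description of the optimal splitting indices. The instructions of an arbitrary program are counted directly, without putting the program in a normal form. The optimal time is then written as a sum of positive parts, from which the exact and the asymptotic statements both follow by elementary inequalities.

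**Key-words:** Automatic differentiation, checkpointing, complexity, pebbling

## 1 Introduction

The reverse mode of automatic differentiation needs the states of a computation in the opposite order to that in which they arise. When memory is limited, some states must be recomputed. A. Griewank [Griewank1992a] introduced binomial checkpointing for this purpose, and J. Abbott and A. Galligo [Abbott1991a] found the best time among "divide and conquer" strategies. J. Grimm, L. Pottier and N. Rostaing-Schmidt [Grimm1996a] proved that no straight-line program is faster, and deduced the sharp bound on the space-time product. Later accounts of the optimal time are in [Griewank2000a] and [Griewank2008a, Chapter 12]. The same space-time constant was found for hash chains by D. Coppersmith and M. Jakobsson [Coppersmith2002a].

The proof in [Grimm1996a] has three stages. Two exchange lemmas, applied repeatedly, turn any program into a divide and conquer program; in [Griewank2008a] this role is played by a checkpoint persistence lemma. The resulting recurrence is solved by studying the slopes of a piecewise linear function. The space-time bound then comes from a constrained minimization in two real variables, which is only outlined.

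We prove the same three theorems and shorten each stage. In Section 2.2, one count of three disjoint sets of instructions replaces the exchange lemmas. The program is never modified and need not be optimal. We cut it at the largest value ever taken by its smallest stored index. This choice of cut is due to E. Knill [Knill1995a, Theorem 2.1], who used it for a different problem, Bennett's reversible pebble game (see also [Thumann2026a]). In Section 2.4, Pascal's rule and a one-line inequality give the optimal time and all optimal splitting indices together. In Section 2.5, we obtain the space-time bound by keeping the first terms of a sum, with no minimization. Section 3 notes that the count also applies to steps of unequal cost. No result from the literature is used beyond the identities of Pascal and Vandermonde.

## 2 Optimal Strategy with a Fixed Number of Registers

### 2.1 Model of Algorithms

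We use the model of [Grimm1996a]. There are $r$ working registers $R_1,\ldots,R_r$ and a read-only register $R_0$. Each holds one value, initially $u_0$. A *straight-line program* is a finite list of instructions of the form $R_i:=f(R_j)$, with $i\ge1$, or $Print(R_j)$. The values $u_0,u_1,\ldots$ are treated as distinct symbols, so that $u_i$ can be computed only from $u_{i-1}$. The *time* of a program is its number of applications of $f$.

A program that prints $u_p,\ldots,u_0$, in this order, will be called an *inversion* of length $p$. It is *optimal* if no inversion with the same $r$ and $p$ takes less time. (In [Grimm1996a], an inversion is a table of register contents and is given the time of the fastest program realizing it. The least time is the same under both conventions.)

**Definition 1** *The divide and conquer inversion (DC-inversion) of length $0$ prints its read-only register. For $r,p\ge1$, a DC-inversion with index $q\in\{1,\ldots,p\}$ has three phases:*

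- *it computes $u_q$ in $R_1$, by $q$ applications of $f$;*
- *it runs a DC-inversion of $u_q,\ldots,u_p$, with $R_1$ read-only and the other $r-1$ working registers;*
- *it runs a DC-inversion of $u_0,\ldots,u_{q-1}$, with all $r$ working registers.*

A DC-inversion writes each working register before reading it, so the phases can be composed in this way. Let $T(r,p)$ be the least time of a DC-inversion, or $\infty$ if there is none. Then $T(r,0)=0$ for $r\ge0$, $T(0,p)=\infty$ for $p\ge1$, and

$$T(r,p)=\min_{1\le q\le p}\big[\,q+T(r,q-1)+T(r-1,p-q)\,\big]\qquad(r,p\ge1).\tag{1}$$

### 2.2 Optimal Inversions

Fix any inversion of length $p$. A *moment* is the start of the program or the point just after an instruction. At a given moment, an index $i\in\{1,\ldots,p\}$ whose value has not yet been printed is *live* if some register holds $u_i$, and *missing* otherwise.

**Lemma 1** *Let $I=\{a+1,\ldots,a+\ell\}\subseteq\{1,\ldots,p\}$. Suppose that all indices of $I$ are missing at a moment $t$, and that from $t$ on at most $s$ of them are live at once. Then at least $T(s,\ell)$ instructions after $t$ compute a value with index in $I$.*

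**proof** We use induction on $\ell$, the case $\ell=0$ being trivial. Let $\ell\ge1$. Since $u_{a+1}$ remains to be printed, $I$ contains a live index at some moment after $t$; in particular $s\ge1$. Among these moments, choose $t'$ so that *the smallest live index of $I$ is as large as possible*, and call this index $a+q$. We count three sets of instructions.

(A) *Those between $t$ and $t'$ that compute one of $u_{a+1},\ldots,u_{a+q}$.* None of these values is stored at $t$, the last one is stored at $t'$, and each can come only from its predecessor. So all of them are computed, which takes at least $q$ instructions.

(B) *Those after $t'$ that compute one of $u_{a+1},\ldots,u_{a+q-1}$.* At $t'$ these values are still unprinted, because $u_{a+q}$ is, and their indices are not live. So their indices are missing at $t'$. By induction, there are at least $T(s,q-1)$ such instructions.

(C) *Those after $t$ that compute one of $u_{a+q+1},\ldots,u_{a+\ell}$.* The indices of these values are missing at $t$. Whenever one of them is live after $t$, so is one of $a+1,\ldots,a+q$, by the choice of $t'$. Hence at most $s-1$ of them are live at once. By induction, there are at least $T(s-1,\ell-q)$ such instructions.

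The three sets are disjoint, so by (1) they contain at least $T(s,\ell)$ instructions in all. QED.

**Theorem 1** *Let $r\ge1$. Every inversion of length $p$ with $r$ working registers takes time at least $T(r,p)$. Consequently, some DC-inversion is optimal.*

**proof** Apply Lemma 1 at the start of the program, with $I=\{1,\ldots,p\}$ and $s=r$. QED.

### 2.3 Example

The proof does not require $u_q$ to be kept until it is printed, which is why no exchange argument is needed. Here is a wasteful inversion with $p=3$ and $r=2$.

```
instruction     live indices afterwards     set
R1 := f(R0)     1                           A
R1 := f(R1)     2       (moment t')         A
R2 := f(R1)     2, 3                        C
R1 := f(R0)     1, 3                        B
Print(R2)       1
R2 := f(R1)     1, 2
Print(R2)       1
Print(R1)
Print(R0)
```

The smallest live index is at most $q=2$ throughout. The fourth instruction destroys $u_2$, but some index at most $2$ stays live as long as $3$ does. The count gives the lower bound $2+1+1=4=T(2,3)$, and simply ignores the second computation of $u_2$.

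### 2.4 Optimal Time

As in [Grimm1996a], put $M_r^k:=\binom{r+k-1}{r}$ for $r\ge0$ and $k\ge1$, and put $M_r^0:=0$. Thus $M_r^1=1$, and $M_0^k=1$ for $k\ge1$. Pascal's rule reads

$$M_r^k=M_r^{k-1}+M_{r-1}^k\qquad(r,k\ge1).\tag{2}$$

We write $z^+:=\max(z,0)$.

**Lemma 2** *If $z_1\ge z_2\ge\cdots$ and $k\ge1$, then $\sum_{j\ge1}z_j^+\ge z_1+\cdots+z_k$, with equality iff $z_k\ge0\ge z_{k+1}$.*

**proof** The difference of the two sides is $\sum_{j\le k}(-z_j)^++\sum_{j>k}z_j^+$. QED.

**Theorem 2** *Let $r,p\ge1$, and let $k\ge1$ be any integer with*

$$M_r^k\le p+1\le M_r^{k+1}.\tag{3}$$

*The time of an optimal inversion of length $p$ with $r$ working registers is*

$$T(r,p)=\sum_{j\ge1}\big(p+1-M_r^j\big)^+=k(p+1)-M_{r+1}^k.\tag{4}$$

*A DC-inversion is optimal iff its two sub-inversions are optimal and its index $q$ satisfies*

$$M_r^{k-1}\le q\le M_r^k\qquad\text{and}\qquad M_{r-1}^k\le p+1-q\le M_{r-1}^{k+1}.\tag{5}$$

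**proof** For all $r,p\ge0$, let $S(r,p)$ denote the sum in (4). Like $T$, it is $0$ when $p=0$, and $\infty$ when $r=0<p$. Now let $r,p\ge1$. Under (3), the sum reduces to its first $k$ terms, and these telescope by (2):

$$S(r,p)=\sum_{j=1}^k\big(p+1-M_r^j\big)=k(p+1)-M_{r+1}^k.$$

We show that $S$ satisfies (1). Given $q\in\{1,\ldots,p\}$, use (2) to split each term:

$$p+1-M_r^j=x_j+y_j,\qquad x_j:=q-M_r^{j-1},\qquad y_j:=p+1-q-M_{r-1}^j.$$

Both sequences are nonincreasing, and $x_1=q$. By Lemma 2,

$$q+S(r,q-1)+S(r-1,p-q)=\sum_{j\ge1}x_j^++\sum_{j\ge1}y_j^+\ \ge\ \sum_{j=1}^k(x_j+y_j)=S(r,p).$$

Equality holds iff $x_k\ge0\ge x_{k+1}$ and $y_k\ge0\ge y_{k+1}$, which is exactly (5).

To see that some $q$ gives equality, take the $k$ for which the first inequality of (3) is strict, and let $q:=\min(M_r^k,\ p+1-M_{r-1}^k)$. By (2) and (3), we have $M_r^{k-1}<q\le M_r^k$, while $p+1-q=\max(p+1-M_r^k,\ M_{r-1}^k)$ lies between $M_{r-1}^k$ and $M_{r-1}^{k+1}$. So $1\le q\le p$, and (5) holds.

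Thus $S$ satisfies (1), and $S=T$ by induction on $p$. The indices attaining the minimum in (1) are those given by (5). Theorem 1 completes the proof. QED.

### 2.5 A Sharp Lower Bound on the Space-Time Product

The constant $\ln 4$ comes from the next lemma. It also follows from the known bound $H(x)\le2\sqrt{x(1-x)}$ on the binary entropy [Lin1991a], but a direct proof is short.

**Lemma 3** *If $r,j,m$ are nonnegative integers with $rj\le m^2$, then $\binom{r+j}{r}\le4^m$.*

**proof** For $0\le h<\min(r,j)$, the inequality $r+j\ge2\sqrt{rj}$ gives

$$0<(r-h)(j-h)\le\big(\sqrt{rj}-h\big)^2\le(m-h)^2.$$

Multiplying over $h<i$ and dividing by $(i!)^2$, we get $\binom ri\binom ji\le\binom mi^2$ for $0\le i\le\min(r,j)$. By Vandermonde's identity,

$$\binom{r+j}{r}=\sum_i\binom ri\binom ji\le\sum_i\binom mi^2=\binom{2m}{m}\le4^m.$$

QED.

**Theorem 3** *Let $r,p\ge1$. If an inversion of length $p$ with $r$ working registers takes time $\tau$, then*

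$$r\tau\ge m^2\,(p+1-4^m)\qquad\text{for every integer }m\ge0.\tag{6}$$

*Moreover, as $p\to\infty$, the minimum of the space-time product $(r+1)\tau$, over all $r$ and all inversions of length $p$, is asymptotically equivalent to*

$$\frac{p(\ln p)^2}{(\ln4)^2}.$$

**proof** By Theorems 1 and 2,

$$\tau\ge T(r,p)=\sum_{j\ge0}\left(p+1-\binom{r+j}{r}\right)^+.\tag{7}$$

More than $m^2/r$ integers $j\ge0$ satisfy $rj\le m^2$. By Lemma 3, each contributes at least $(p+1-4^m)^+$ to the sum. This proves (6). For $p\ge3$, take $m:=\lfloor\log_4(p/\ln p)\rfloor$. Then, whatever $r$ is,

$$(r+1)\tau\ge m^2p\left(1-\frac1{\ln p}\right)\sim p(\log_4p)^2.$$

For the upper bound, let $r$ be the least integer with $\binom{2r}{r}>p$. The terms of (7) with $j\ge r$ vanish and the others are at most $p$, so $T(r,p)\le rp$. Also

$$\frac{4^{r-1}}{2r-1}\le\binom{2r-2}{r-1}\le p<4^r,$$

so $r\sim\log_4p$. Hence $(r+1)T(r,p)\le r(r+1)p\sim p(\log_4p)^2$. QED.

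The bound is therefore sharp as $p$ runs through all integers. In [Grimm1996a], sharpness is stated along a subsequence.

## 3 Sequences with Unequal Step Costs

Suppose that computing $u_i$ from $u_{i-1}$ costs $c_i\ge0$, each register still holding one value. Let $T_a(s,\ell)$ be the least cost of a DC-inversion of $u_a,\ldots,u_{a+\ell}$ with $s$ working registers. The boundary values are as before, and (1) becomes

$$T_a(s,\ell)=\min_{1\le q\le\ell}\big[\,c_{a+1}+\cdots+c_{a+q}+T_a(s,q-1)+T_{a+q}(s-1,\ell-q)\,\big].$$

In the proof of Lemma 1, add up the costs of the instructions instead of counting them. The sets (A), (B) and (C) then cost at least $c_{a+1}+\cdots+c_{a+q}$, $T_a(s,q-1)$ and $T_{a+q}(s-1,\ell-q)$ respectively. So some DC-inversion is again optimal, as stated in [Grimm1996a, Section 4]. An efficient way to find one is given in [Walther2004a].

## 4 Future Work

Our count concerns the total time only. For hash chains, one limits instead the time between two consecutive outputs, and the constructions discussed in [Schoenmakers2018a] do not reach the constant of Theorem 3. It would be interesting to know whether Lemma 1 can be refined to take such a limit into account.

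## References

[Abbott1991a] J. Abbott and A. Galligo, *Reversing a finite sequence*, preprint, 1991 (as cited in [Grimm1996a]).

[Coppersmith2002a] D. Coppersmith and M. Jakobsson, *Almost optimal hash sequence traversal*, in Financial Cryptography 2002, Lecture Notes in Computer Science 2357, Springer, pp. 102–119.

[Griewank1992a] A. Griewank, *Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation*, Optimization Methods and Software, 1 (1992), pp. 35–54.

[Griewank2000a] A. Griewank and A. Walther, *Algorithm 799: Revolve: an implementation of checkpointing for the reverse or adjoint mode of computational differentiation*, ACM Transactions on Mathematical Software, 26 (2000), pp. 19–45.

[Griewank2008a] A. Griewank and A. Walther, *Evaluating Derivatives: Principles and Techniques of Algorithmic Differentiation*, second edition, SIAM, 2008.

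[Grimm1996a] J. Grimm, L. Pottier, and N. Rostaing-Schmidt, *Optimal time and minimum space-time product for reversing a certain class of programs*, INRIA Research Report 2794, 1996. Also in Computational Differentiation: Techniques, Applications, and Tools, SIAM, 1996, pp. 95–106.

[Knill1995a] E. Knill, *An analysis of Bennett's pebble game*, Los Alamos report LAUR-95-2258, 1995, arXiv:math/9508218.

[Lin1991a] J. Lin, *Divergence measures based on the Shannon entropy*, IEEE Transactions on Information Theory, 37 (1991), pp. 145–151.

[Schoenmakers2018a] B. Schoenmakers, *Binary pebbling algorithms for in-place reversal of one-way hash chains*, arXiv:1802.03748, 2018.

[Thumann2026a] M. C. Thumann and D. Soloveichik, *Energy-optimal scheduling for clocked reversible computing*, arXiv:2610.24435, 2026.

[Walther2004a] A. Walther, *Program reversals for evolutions with non-uniform step costs*, Acta Informatica, 40 (2004), pp. 235–263.
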